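\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\pay}{\mathrm{pay}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sE}{\mathsf{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Network Speed Scaling with Arbitrary Arrivals:\\ The Competitive Ratio Need Not Depend on the Network}
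\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study total flow time plus energy in a network of servers with power functions $\gamma_vs^\alpha$. Khanna recently obtained a competitive ratio that depends only on $\alpha$, assuming Poisson arrivals with known rates and independent exponential works. We obtain such a ratio for arbitrary arrivals. If the routes are prescribed, a simple randomized speed rule, which never looks at the works, is $(4\alpha)^{2\alpha}$-competitive against the offline optimum, and $38$-competitive for $\alpha=2$, for any arrival times and works fixed in advance. The same ratios hold when routes must be chosen, provided that the works of different jobs are independent with known distributions, and that the optimum also routes each job without seeing its works. Randomization is necessary when the works are adversarial and unknown, and the best possible ratio grows as $\alpha^{\Theta(\alpha)}$. For Poisson arrivals, a second algorithm strictly improves Khanna's guarantee for every $\alpha>1$, from the golden ratio to $1.53$ for $\alpha=2$, while allowing any joint distribution with finite means for the works of a job.
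\end{abstract}

\section{Introduction}

A processor can save energy by slowing down. In the usual model of \emph{speed scaling}~\cite{YDS95}, speed $s$ requires power proportional to $s^\alpha$, where $\alpha>1$. Slow processing delays the jobs, and Albers and Fujiwara~\cite{AF07} proposed to balance the two effects by minimizing the energy plus the total \emph{flow time}, which is the total time that the jobs spend in the system. An \emph{online} algorithm learns of a job only when it arrives. It is \emph{$c$-competitive} if its expected cost is always within a factor $c$ of the optimal cost $\OPT$, and it is \emph{non-clairvoyant} if it discovers an amount of work only by completing it.

In \emph{network speed scaling}, introduced by Vaze and Nair~\cite{VN19,VN20}, a job must visit the servers of a route in order, and it needs some work at each of them. Their competitive ratios for general networks depend on the network. Khanna~\cite{Kha26} removed this dependence in the stochastic setting, where the arrivals are Poisson with known rates and all works are independent and exponential. His ratio $\kappa(\alpha)$ is at most $\max\{e,\alpha-1\}$, and $\kappa(2)$ is the golden ratio $\varphi\approx1.618$.

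That proof analyzes the servers one at a time, which is possible because the network has a product-form stationary distribution. With arbitrary arrivals there is no such decomposition: the speeds upstream determine when jobs meet downstream. In this setting, Vaze and Nair obtained constant ratios for unit works on a series of servers (a \emph{tandem}) and on parallel paths of equal length, and the general case is the third open problem of~\cite{Kha26}. We are led to the following question.
\begin{center}
\emph{Is a network-independent ratio possible without any assumption on the arrivals?}
\end{center}
We show that it is, with a speed rule that uses no information about the works.

\subsection{Our Results}

Throughout, server $v$ has the power function $P_v(s)=\gamma_vs^\alpha$, routes may repeat servers, and the input does not depend on the random choices of the algorithm.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
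There is a randomized online algorithm which is $(4\alpha)^{2\alpha}$-competitive, and $38$-competitive for $\alpha=2$, on every network and for arbitrary arrival times, in each of the following settings.
\begin{enumerate}
\item[(a)] Every job has one route. The works are arbitrary and unknown to the algorithm, and $\OPT$ is the offline optimum.
\item[(b)] Every job has a set of allowed routes. The works of different jobs are independent, with arbitrary distributions of finite mean which are revealed on arrival. The optimum knows the whole input, but the route that it gives to a job must be independent of that job's works.
\end{enumerate}
\end{theorem}

Known works are a special case of (b), in which $\OPT$ is again the offline optimum; this covers the worst case model of~\cite{VN19,VN20}. Some information about the works is needed in (b), since otherwise a cheap route cannot be told from an arbitrarily expensive one. Our general routing rule compares expectations, and we do not claim that it is efficient. For constant or exponential works, we give a polynomial-time routing rule with ratio $(2\alpha)^{O(\alpha)}$ (Proposition~\ref{prop:poly}).

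When the arrivals are Poisson, we both lower the ratio of~\cite{Kha26} and weaken its hypothesis.

\begin{theorem}[Informal version of Theorem~\ref{thm:poisson} and Lemma~\ref{lem:better}]\label{thm:informal-poisson}
Suppose that the arrivals are Poisson with known rates, and that the works are independent across jobs, with known finite means. The works of one job may have any joint distribution. For every $\alpha>1$, there is an algorithm whose long-run competitive ratio, against the admissible policies of~\cite{Kha26}, is strictly smaller than $\kappa(\alpha)$. For $\alpha=2$ it is smaller than $1.53$.
\end{theorem}

The algorithm of Theorem~\ref{thm:informal} is randomized, and its ratio grows much faster with $\alpha$ than $\kappa(\alpha)$ does. Neither feature can be avoided.

\begin{proposition}[Informal version of Propositions~\ref{prop:det} and~\ref{prop:rand}]\label{prop:informal}
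In setting (a), every deterministic non-clairvoyant algorithm has ratio $\Omega_\alpha(L^{(1-1/\alpha)^2})$ on a tandem of $L$ servers. On general networks, every randomized online algorithm has ratio at least $\alpha^{(1/3-o(1))\alpha}$ as $\alpha\to\infty$, even if it learns the works of each job on arrival.
\end{proposition}

These results bear on all three open problems of~\cite{Kha26}.
\begin{enumerate}
\item Theorem~\ref{thm:informal} answers the third problem, on arbitrary arrivals. Together with Proposition~\ref{prop:informal}, it shows that the optimal ratio is $\alpha^{\Theta(\alpha)}$ for large $\alpha$.
\item Theorem~\ref{thm:informal-poisson} answers the second problem, on general works and on packets that keep their size along the route. It also answers the part of the first problem which asks whether queue-dependent speeds can guarantee a ratio below $\varphi$.
\end{enumerate}

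\subsection{Related Work}

\paragraph{Speed scaling with arbitrary arrivals.} Chan et al.~\cite{CEL09} gave a non-clairvoyant $O(\alpha^3)$-competitive algorithm for one server, and Im et al.~\cite{IKMP14} treated unrelated parallel machines with migration. In both models a job has a single stage. For a tandem of identical servers with unit works and $\alpha=2$, the deterministic algorithm of~\cite{VN19} has ratio $18$, which is better than our general bound in that special case.

\paragraph{Prices and random delays.} Several parts of our first algorithm are classical. Charging a job for the increase that it causes in a convex cost, and routing it greedily, goes back to $\ell_p$ load balancing~\cite{AAG95}; see~\cite{GKP12} for speed-scalable routers. Rates inversely proportional to prices appear in proportional fairness~\cite{KMT98}. Leighton, Maggs, and Rao~\cite{LMR94} separated packets by random delays, and Bansal, Kimbrel, and Pruhs~\cite{BKP07} brought the inequalities of Hardy and Littlewood to speed scaling. Our contribution is to average the prices over the lifetime of a job and to scale its rate at random, together with the inequality (Lemma~\ref{lem:key}) that makes this work on routes of any length.

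\paragraph{Polytope scheduling.} In the model of Im, Kulkarni, and Munagala~\cite{IKM18}, a job uses several resources simultaneously, in proportions known on arrival. They showed that deterministic non-clairvoyant algorithms need more than constant speed augmentation for flow time. J\"ager, Lindermayr, and Zondervan~\cite{JLZ} extended this to randomized clairvoyant algorithms, and gave price-based algorithms that use speed logarithmic in the number of resources. Proposition~\ref{prop:rand} is a counterpart of these lower bounds for energy and sequential routes.

\paragraph{Queueing networks.} The stationary queue lengths of processor-sharing networks depend on the works only through their means~\cite{Kel79,BP02,Zac07}. Queue-dependent speeds for a single server are studied in~\cite{GH01,WAT09}. Our second algorithm combines these two ideas with the routing program and the lower bound of~\cite{Kha26}.

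\subsection{Proof Overview}

A server quotes to each job a price per unit of work, which covers the energy that the job adds on top of the older jobs. The cost of the algorithm is then at most the sum of the flow times and the payments, and the prices quoted to a job do not depend on its own behavior. A job runs at rate $1/(\eta m)$, where $\eta$ is its random multiplier and $m$ is the average price of its current server \emph{since the job entered the network}.

Suppose that the optimum completes the job within time $T$. Once the job is older than $T$, each of these averages is taken over an interval containing all the times at which the optimum processes it. The average is therefore at most the Hardy--Littlewood maximal function of the price at those times. The maximal inequality then bounds the flow times, separately at each server.

\paragraph{Why the length of a route does not matter.} A job pays the current price rather than the average, and it might reach every server during a price spike. However, running through a spike raises the average, and so makes the completion time more sensitive to $\eta$. We prove that the payment over the whole route is at most the derivative of the flow time with respect to $\eta$. Integrating over $\eta$ bounds the expected payment by a constant times a flow time, with no loss per visit.

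\section{Preliminaries}

\paragraph{Servers and schedules.} The set $V$ of servers is finite, and a \emph{route} is a nonempty finite sequence of servers. Multiplying all works and speeds at $v$ by $\gamma_v^{1/\alpha}$, we may assume that $P_v(s)=s^\alpha$. A \emph{schedule} gives every job $j$ a route and measurable rates $x_{jv}(t)\ge0$, which are positive only while $j$ is at $v$. A job moves on as soon as it has received the work of its current visit. The speed of $v$ is $s_v=\sum_jx_{jv}$. The \emph{age} of a job is the time since its arrival.

\paragraph{Inequalities.} For $f:\R\to[0,\infty)$, let $Mf(t)$ be the supremum of the averages of $f$ over the bounded intervals containing $t$.

\begin{fact}[Maximal inequality~\cite{GM97}]
For $1<r<\infty$, the norm of $M$ on $L^r(\R)$ is the positive root of $(r-1)x^r-rx^{r-1}-1=0$. In particular, it is at most $2r/(r-1)$, and it equals $1+\sqrt2$ for $r=2$.
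\end{fact}

Take $r=\alpha/(\alpha-1)$. By H\"older's inequality, any random nonnegative functions $y_v,s_v$ satisfy
\begin{equation}\label{eq:max}
\E\sum_v\int y_v\,M(s_v^{\alpha-1})\le\mu_\alpha\Big(\E\sum_v\int y_v^\alpha\Big)^{1/\alpha}\Big(\E\sum_v\int s_v^\alpha\Big)^{1-1/\alpha},
\end{equation}
where $\mu_\alpha\le2\alpha$ and $\mu_2=1+\sqrt2$. We also need two inequalities for finite nonnegative numbers:
\begin{gather}
(\ell+\sigma)^{\alpha-1}\le e\,\ell^{\alpha-1}+(2\alpha\sigma)^{\alpha-1},\label{eq:split}\\
X\le a+c\,b^{1/\alpha}X^{1-1/\alpha}\quad\Longrightarrow\quad X\le\alpha a+c^\alpha b.\label{eq:young}
\end{gather}
For the first, distinguish $\ell\ge\alpha\sigma$ from $\ell<\alpha\sigma$. The second follows from Young's inequality $c\,b^{1/\alpha}X^{1-1/\alpha}\le c^\alpha b/\alpha+(1-1/\alpha)X$.

\section{Network Speed Scaling with Arbitrary Arrivals}

\subsection{Model}

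\begin{definition}\label{def:model}
An instance consists of finitely many jobs, with arrival times $r_1\le r_2\le\cdots$. Job $j$ has a finite set $\cP_j$ of allowed routes and a \emph{profile} $W_j$, which specifies a positive work for every visit of every route in $\cP_j$. The profiles are independent random vectors with finite means. At time $r_j$, the algorithm learns $\cP_j$ and the distribution of $W_j$. The cost of a schedule is its total flow time plus $\sum_v\int s_v^\alpha$.
\end{definition}

A \emph{benchmark} is a random schedule, which may depend on all arrival times and profiles, such that for every $j$ the route of $j$ is independent of $W_j$. For example, a policy which knows the arrival times, learns works by processing them, and fixes the route of a job before processing it, is a benchmark. Let $\OPT$ be the infimum of the expected costs of benchmarks.

The independence condition is vacuous if the profiles are constants or if every job has one route. When every job has one route, our algorithm does not read the distributions at all. Taking constant profiles then gives setting (a) of Theorem~\ref{thm:informal}.

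\subsection{The Algorithm}

Let $\sigma\defeq100^{1/\alpha}$, and let $\ell_{jv}\defeq\sum_{i<j}x_{iv}$ be the speed that $v$ devotes to the jobs preceding $j$. The \emph{price} of $v$ for $j$, and its average up to age $a>0$, are
\[
q_{jv}(t)\defeq\frac{(\ell_{jv}(t)+\sigma)^\alpha-\ell_{jv}(t)^\alpha}{\sigma}\,,\qquad
m_{jv}(a)\defeq\frac1a\int_{r_j}^{r_j+a}q_{jv}(t)\,dt\,.
\]
These are defined whether or not $j$ is at $v$. For $\alpha=2$, the price is $2\ell_{jv}+10$. The \emph{payment} of $j$ is $\sum_v\int q_{jv}x_{jv}$, and its \emph{charge} is its flow time plus its payment.

\begin{algorithm}[h]
\caption{Randomly scaled rates from lifetime-average prices.}\label{alg:main}
\begin{algorithmic}[1]
\State When job $j$ arrives, choose a route $p\in\cP_j$ minimizing the expected charge $c_j(p)$ that $j$ would incur on $p$ under Steps 2 and 3.
\State Draw $\eta_j$ uniformly from $[0.01,0.16]$, independently of everything else.
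\State While $j$ is at server $v$ and has age $a>0$, process it at rate $1/(\eta_jm_{jv}(a))$.
\end{algorithmic}
\end{algorithm}

The expectation in Step 1 is the unconditional one, over $(W_i,\eta_i)_{i\le j}$, and ties are broken in a fixed way. No job is affected by later jobs. Hence, by induction, the chosen routes are deterministic, the price functions of $j$ are determined by $(W_i,\eta_i)_{i<j}$, and $c_j(p)$ depends only on data available at time $r_j$. For Step 3, a server needs only its own history and the indices, arrival times, and multipliers of its jobs. We write $\ALG$ for the expected cost of Algorithm~\ref{alg:main}.

\begin{lemma}\label{lem:charge}
We have $\sigma^{\alpha-1}\le q_{jv}\le\alpha(j\sigma)^{\alpha-1}$, and $\ALG\le\sum_j\min_{p\in\cP_j}c_j(p)<\infty$.
\end{lemma}
\begin{proof}
Convexity gives $q_{jv}\ge\sigma^{\alpha-1}$, so every rate is at most $100\sigma^{1-\alpha}=\sigma$. Thus $\ell_{jv}\le(j-1)\sigma$, which gives the upper bound on the price. The charge of $j$ is consequently at most a constant, depending on $j$, times its total work, and it has finite mean. Since $x_{jv}\le\sigma$, convexity also gives $(\ell_{jv}+x_{jv})^\alpha-\ell_{jv}^\alpha\le q_{jv}x_{jv}$. Summed over $j$, the left side telescopes to $s_v^\alpha$. So the payments cover the energy.
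\end{proof}

\subsection{The Charge of a Single Job}

Fix one job with works $w_1,\ldots,w_L>0$. Let $q_k(a)$ be the price, at age $a$, of the server of its $k$-th visit, and let $m_k(a)=\frac1a\int_0^aq_k$. We assume only that the $q_k$ are fixed measurable functions bounded between two positive constants. Let $\tau(\eta)$ and $\pay(\eta)$ be the flow time and the payment under Step 3 with multiplier $\eta>0$.

\begin{lemma}[Payment inequality]\label{lem:key}
The function $\tau$ is continuously differentiable, and $\pay(\eta)\le\tau'(\eta)$.
\end{lemma}
\begin{proof}
Each $m_k$ is locally Lipschitz on $(0,\infty)$ and bounded between two positive constants, and $q_k=(am_k)'$ almost everywhere. Let $a_0=0$, and let $a_k$ be the age at which the $k$-th visit ends, so that $a_L=\tau$ and
\[
\int_{a_{k-1}}^{a_k}\frac{da}{m_k(a)}=\eta w_k\,.
\]
By induction and the implicit function theorem, $a_k$ is continuously differentiable in $\eta$. Its derivative $\dot a_k$ satisfies
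\[
\dot a_k=m_k(a_k)(d_k+w_k),\qquad\text{where }d_1\defeq0\text{ and }d_k\defeq\frac{\dot a_{k-1}}{m_k(a_{k-1})}\text{ for }k\ge2.
\]
Now fix $\eta$. For $a\in(a_{k-1},a_k]$, define
\[
D(a)\defeq m_k(a)\Big(d_k+\frac1\eta\int_{a_{k-1}}^a\frac{db}{m_k(b)}\Big),\qquad g(a)\defeq\frac{\eta D(a)}a\,.
\]
In words, $D(a)$ is the sensitivity to $\eta$ of the time at which the job reaches the point where it is at age $a$. We have $D(a_k)=\dot a_k$, and for $k<L$ this is also the right limit of $D$ at $a_k$. Thus $D$ and $g$ are positive and locally Lipschitz on $(0,\tau]$. On $(0,a_1]$, the function $g$ is bounded between two positive constants.

Differentiating in $a$ during the $k$-th visit gives $(\ln D)'=(\ln m_k)'+1/(\eta D)$. Hence, almost everywhere,
\begin{align*}
\frac{q_k}{m_k}&=1+a(\ln m_k)'=1+a(\ln D)'-\frac1g\\
&=2+a(\ln g)'-\frac1g&&(\text{since }D=ag/\eta)\\
&\le1+\ln g+a(\ln g)'=\big(a(1+\ln g)\big)'.&&(\text{since }1-1/g\le\ln g)
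\end{align*}
The job pays at rate $q_k/(\eta m_k)$, and $a(1+\ln g(a))\to0$ as $a\to0$. Integrating over $(0,\tau]$,
\[
\eta\,\pay(\eta)\le\tau\big(1+\ln g(\tau)\big)\le\tau g(\tau)=\eta D(\tau)=\eta\,\tau'(\eta)\,.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:job}
If $\eta$ is uniform on $[0.01,0.16]$, then for every $T>0$,
\[
\E\big[\tau(\eta)+\pay(\eta)\big]\le8T+1.16\,Y,\qquad\text{where }Y\defeq\sum_kw_k\sup_{a\ge T}m_k(a).
\]
\end{lemma}
\begin{proof}
After age $T$, a unit of work of the $k$-th visit takes time at most $\eta\sup_{a\ge T}m_k(a)$. So $\tau(\eta)\le T+\eta Y$, and $\E\tau\le T+0.085\,Y$. By Lemma~\ref{lem:key},
\[
\E\,\pay\le\frac1{0.15}\int_{0.01}^{0.16}\tau'(\eta)\,d\eta\le\frac{\tau(0.16)}{0.15}\le\frac{20}3T+\frac{16}{15}Y.
\]
Adding the two bounds proves the lemma.
\end{proof}

\subsection{The Competitive Ratio}

Our comparison does not use the order of the visits, so we state it for a larger class of solutions. A \emph{relaxed benchmark} gives each job $j$ a random route $R_j$ independent of $W_j$, a random length $T_j>0$, and random functions $y_{jv}\ge0$ vanishing outside $[r_j,r_j+T_j]$, such that $\int y_{jv}$ is the total work of $j$ at $v$ on $R_j$. With $y_v=\sum_jy_{jv}$, put
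\[
\sT\defeq\E\sum_jT_j,\qquad\sW\defeq\E\sum_v\int y_v,\qquad\sE\defeq\E\sum_v\int y_v^\alpha.
\]

\begin{lemma}\label{lem:core}
Every relaxed benchmark satisfies $\ALG\le(8\alpha^2)^\alpha(\sT+\sW+\sE)$. If $\alpha=2$, it also satisfies $\ALG\le16\,\sT+23.2\,\sW+31.4\,\sE$.
\end{lemma}
\begin{proof}
Generate the relaxed benchmark from a copy $(W_j^*)$ of the profiles, independently of the run of the algorithm. Consider a hypothetical job with route $R_j$, profile $W_j^*$, and multiplier $\eta_j$, which arrives at $r_j$ and faces the prices $q_{jv}$ of the algorithm. Its route, profile, multiplier, and prices are mutually independent, so its expected charge is
\[
\sum_{p\in\cP_j}\Pr[R_j=p]\,c_j(p)\ge\min_{p\in\cP_j}c_j(p).
\]
Condition on the relaxed benchmark and on the prices of $j$. The multiplier is still uniform, so Lemma~\ref{lem:job} applies with $T=T_j$. For $a\ge T_j$ and $t\in[r_j,r_j+T_j]$, the interval $[r_j,r_j+a]$ contains $t$, and hence $m_{jv}(a)\le Mq_{jv}(t)$. Therefore
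\begin{equation}\label{eq:perjob}
\min_{p\in\cP_j}c_j(p)\le8\,\E T_j+1.16\,\E\sum_v\int y_{jv}\,Mq_{jv}\,.
\end{equation}
Let $s_v$ be the speed of $v$ under the algorithm. Since $\ell_{jv}\le s_v$, inequality~\eqref{eq:split} gives
\[
q_{jv}\le\alpha(s_v+\sigma)^{\alpha-1}\le e\alpha s_v^{\alpha-1}+\alpha(2\alpha\sigma)^{\alpha-1}.
\]
Sum~\eqref{eq:perjob} over $j$, and use Lemma~\ref{lem:charge}, inequality~\eqref{eq:max}, and $1.16\cdot2e<7$. We get
\[
\ALG\le8\,\sT+1.16\,\alpha(2\alpha\sigma)^{\alpha-1}\sW+7\alpha^2\,\sE^{1/\alpha}\ALG^{1-1/\alpha}.
\]
As $\ALG$ is finite,~\eqref{eq:young} yields
\[
\ALG\le8\alpha\,\sT+1.16\,\alpha^2(2\alpha\sigma)^{\alpha-1}\sW+(7\alpha^2)^\alpha\,\sE.
\]
Each coefficient is at most $(8\alpha^2)^\alpha$. For the middle one, use $1.16\,\alpha^2(2\alpha)^{\alpha-1}\le(2\alpha^2)^\alpha$ and $\sigma^{\alpha-1}=100^{1-1/\alpha}\le100^{\alpha/4}\le4^\alpha$.

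If $\alpha=2$, then $q_{jv}\le2s_v+10$, and the same steps give
\[
\ALG\le8\,\sT+11.6\,\sW+2.32(1+\sqrt2)\sqrt{\sE\cdot\ALG}\,.
\]
Now apply~\eqref{eq:young}, noting that $(2.32(1+\sqrt2))^2<31.4$.
\end{proof}

\begin{theorem}\label{thm:main}
On every instance of Definition~\ref{def:model}, Algorithm~\ref{alg:main} satisfies $\ALG\le(4\alpha)^{2\alpha}\OPT$. If $\alpha=2$, it satisfies $\ALG\le38\,\OPT$.
\end{theorem}
\begin{proof}
A benchmark, with its flow times $T_j$ and its rates $y_{jv}$, is a relaxed benchmark, and its expected cost is $\sT+\sE$. A job is at one server at a time, and $\sum_jy_{jv}^\alpha\le y_v^\alpha$. Integrating the inequality $y\le1+y^\alpha$ over the lifetime of each job, where $y$ is its current rate, thus gives
\begin{equation}\label{eq:work}
\sW\le\sT+\sE.
\end{equation}
The first claim follows from Lemma~\ref{lem:core}, since $2(8\alpha^2)^\alpha\le(4\alpha)^{2\alpha}$. For $\alpha=2$, integrate $23.2y\le22+6.2y^2$ instead. This gives $23.2\,\sW\le22\,\sT+6.2\,\sE$, and so $\ALG\le38\,\sT+37.6\,\sE$.
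\end{proof}

\subsection{Routing in Polynomial Time}

For the works considered in~\cite{VN19,VN20,Kha26}, Step 1 can be replaced by a rule that uses only their means. The rule maintains a step function $z_v$ for each server, initially zero. When job $j$ arrives, let $u_{pv}$ be its expected total work at $v$ on route $p$, and let $u_p=\sum_vu_{pv}$. Choose $p\in\cP_j$ and $T\in\{u_p,2u_p,4u_p,\ldots\}$ minimizing
\[
\Delta_j(p,T)\defeq T+\sum_v\int_{r_j}^{r_j+T}\Big(\big(z_v+u_{pv}/T\big)^\alpha-z_v^\alpha\Big)\,dt\,.
\]
Route $j$ along $p$, and add $u_{pv}/T$ to each $z_v$ on $[r_j,r_j+T]$. Steps 2 and 3 are unchanged.

Each job adds at most $1$ to $z_v$. Hence $\Delta_j(p,u_p)\le(1+\alpha j^{\alpha-1})u_p$, while $\Delta_j(p,T)\ge T$. So only $O(\alpha\log(2j))$ values of $T$ need to be tried per route. For fixed $\alpha$ and explicitly listed routes, a decision takes polynomially many arithmetic operations and evaluations of the power function.

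\begin{proposition}\label{prop:poly}
Suppose that each work is either constant or exponentially distributed, with any dependence among the works of one job. With the routing rule above, Algorithm~\ref{alg:main} is $(2\alpha)^{O(\alpha)}$-competitive.
\end{proposition}
\begin{proof}
Let $(p_j,T_j)$ be the choice for job $j$, and from now on let $z_v$ denote the final functions. All of these are deterministic. By telescoping,
\[
\Phi\defeq\sum_j\Delta_j(p_j,T_j)=\sum_jT_j+\sum_v\int z_v^\alpha.
\]

We first bound the cost in terms of $\Phi$. Restrict each job to the route $p_j$, and spread its actual work at each server uniformly over $[r_j,r_j+T_j]$. This relaxed benchmark has $\sW\le\sT=\sum_jT_j$. Every work $X$ satisfies $\E X^\alpha\le\Gamma(\alpha+1)(\E X)^\alpha$, so Minkowski's inequality gives $\sE\le\Gamma(\alpha+1)\sum_v\int z_v^\alpha$. By Lemma~\ref{lem:core} for the restricted instance, the expected cost is at most $2\Gamma(\alpha+1)(8\alpha^2)^\alpha\Phi$.

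To bound $\Phi$, fix a benchmark with routes $R_j$, flow times $T_j^*$, rates $y_{jv}$, and finite expected cost $C$. Condition on $R_j=p$, which does not change the distribution of $W_j$, and write $\E_p$ for the conditional expectation. Let $T$ be the least allowed value with $T\ge2\E_pT_j^*$. Then $T\le u_p+4\E_pT_j^*$, and the event $H=\{T_j^*\le T\}$ has conditional probability at least $1/2$.

Every work $X$ of $j$ satisfies $\Pr[X\le t\,\E X]\le t$ for $0\le t<1$, and hence $\E_p[X\ind_H]\ge\E X\int_0^{1/2}(\frac12-t)\,dt=\E X/8$. So the benchmark performs, in conditional expectation, at least $u_{pv}/8$ work of $j$ at $v$ during $[r_j,r_j+T]$. By convexity and~\eqref{eq:split},
\begin{align*}
\Delta_j(p_j,T_j)&\le T+\sum_v\frac{u_{pv}}T\int_{r_j}^{r_j+T}\alpha(z_v+1)^{\alpha-1}\\
&\le4\E_pT_j^*+\big(1+\alpha(2\alpha)^{\alpha-1}\big)u_p+8e\alpha\,\E_p\sum_v\int y_{jv}\,M(z_v^{\alpha-1}).
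\end{align*}
Average over $p$ and sum over $j$. The terms $u_p$ add up to the expected work of the benchmark, which is at most $C$ by~\eqref{eq:work}. Using~\eqref{eq:max},
\[
\Phi\le\big(5+\alpha(2\alpha)^{\alpha-1}\big)C+16e\alpha^2C^{1/\alpha}\Phi^{1-1/\alpha},
\]
and~\eqref{eq:young} gives $\Phi\le(2\alpha)^{O(\alpha)}C$.
\end{proof}

\subsection{Deterministic Algorithms Must Depend on the Network}

As in other non-clairvoyant lower bounds~\cite{MPT94}, the adversary fixes the works after watching the algorithm. Here it uses them to keep all the jobs together.

\begin{proposition}\label{prop:det}
On a tandem of $L$ servers with power $s^\alpha$, every deterministic non-clairvoyant algorithm has competitive ratio $\Omega_\alpha(L^{(1-1/\alpha)^2})$, even if all jobs arrive at time $0$.
\end{proposition}
\begin{proof}
Let $\beta=1-1/\alpha$, and release $n=\lfloor L^\beta\rfloor$ jobs. For $k=1,\ldots,L$, let no visit to server $k$ end until time $k/L$. If job $j$ has by then received work $b_{jk}$ there, set its work at server $k$ to $w_{jk}=b_{jk}+1/(nL)$. These works are consistent with what the algorithm has observed, so it behaves identically on the resulting fixed instance.

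No job finishes before time $1$, and the work $b_k=\sum_jb_{jk}$ is done during $[(k-1)/L,k/L]$. By Jensen's inequality, the cost $C$ of the algorithm satisfies
\[
C\ge n+L^{\alpha-1}\sum_kb_k^\alpha\ge n+\Big(\sum_kb_k\Big)^\alpha.
\]
Since $x+y\ge x^\beta y^{1-\beta}$, we get $C\ge n^\beta\sum_kb_k$, and $C\ge(nL)^\beta b_k\ge n^{1+\beta}b_k$ for every $k$. Also $C\ge n^\beta$. So the total work $W=1+\sum_kb_k$ and the largest work $\Lambda=1/L+\max_kb_k$ of a server satisfy
\[
W\le2n^{-\beta}C\qquad\text{and}\qquad n\Lambda\le2n^{-\beta}C.
\]

To bound $\OPT$, we use random delays as in~\cite{LMR94}. Each job waits for an independent uniform time in $[0,\Lambda]$, and then runs at rate $1$ until it finishes. The flow time is at most $n\Lambda+W$. At a given time, the speed of server $k$ is a sum $S=\sum_jX_j$ of independent indicators with $\E X_j\le w_{jk}/\Lambda$. Thus $\E S\le1$ and $\E e^S\le e^{e-1}$, which gives
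\[
\E S^\alpha=\sum_j\E[X_jS^{\alpha-1}]\le\E S\cdot\E(1+S)^{\alpha-1}=O_\alpha(\E S).
\]
The expected energy is therefore $O_\alpha(W)$, and $\OPT=O_\alpha(n^{-\beta}C)$.
\end{proof}

\subsection{Every Online Algorithm Loses a Factor \texorpdfstring{$\alpha^{\Omega(\alpha)}$}{exponential in alpha}}

In the next instance, each batch of jobs has one short time slot in which it can avoid all other traffic. A gate prevents an online algorithm from having the right batch ready. The resulting collisions add up over many time scales.

\begin{proposition}\label{prop:rand}
Let $d=\lfloor\alpha^{1/3}\rfloor\ge32$. Every randomized online algorithm has competitive ratio at least $(d/32)^\alpha/(2d^4)$, even if each job has one route and reveals its route and works on arrival.
\end{proposition}
\begin{proof}
Let $h=d^3\le\alpha$ and $R=(d/32)^\alpha$, and let $N\ge64R$ be a multiple of $8$. We construct a random instance.

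\emph{Time.} The interval $[0,1)$ is the only \emph{slot} of level $0$. For $i=1,\ldots,h$, split each slot of level $i-1$ into $N$ equal \emph{periods} of level $i$. Split each period into equal \emph{blocks} numbered $0,\ldots,d$, and each block into $d$ equal slots of level $i$. Let $\delta_i$ be the length of these slots, and $\tau_i=d(d+1)\delta_i$ the length of the periods.

At the start of each period, $d$ \emph{batches} of jobs arrive. They receive hidden ranks $1,\ldots,d$ by a uniformly random permutation, independently for each period. The batch of rank $b$ \emph{owns} the first slot of block $b$. The \emph{ancestors} of a batch are the batches of lower level whose slots contain its period.

\emph{Servers and jobs.} Let $\mathcal Q$ be the set of all batches, labelled independently of the ranks, and let $n=2^{|\mathcal Q|}$. There is a \emph{cube server} with power $s^\alpha$ for each $x\in\{0,1\}^{\mathcal Q}$, and a \emph{gate} with power $ns^\alpha$ for each level $i\ge1$. For a batch $Q$ of level $i$, let
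\[
S_Q\defeq\{x:x_Q=1,\text{ and }x_{Q'}=0\text{ for every ancestor }Q'\text{ of }Q\}.
\]
The batch has $n$ jobs. Each first needs work $d\delta_i/n$ at gate $i$. It then makes $K=2/\delta_h$ tours of $S_Q$ in cyclic lexicographic order, with work $\delta_i/(nK)$ per visit. Exactly $n/|S_Q|$ of the jobs start their tours at each server of $S_Q$.

\emph{The optimum.} In each period, pass the batch $Q$ of rank $b$ through its gate during block $b-1$, at speed $1$. During the slot of $Q$, run its jobs at rate $|S_Q|/n$. They move in lockstep, keep every server of $S_Q$ at speed $1$, and finish at the end of the slot. If the slots of two batches overlap, one batch is an ancestor of the other, and their sets are disjoint. So all speeds are at most $1$, and at most $hdn$ jobs are present at any time. Hence $\OPT\le n+hn+hdn\le2d^4n$.

It remains to show that every deterministic online algorithm has expected cost at least $Rn$; the proposition then follows by averaging. Suppose that the expected cost is less than $Rn$.

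\emph{Many jobs miss their slots.} Fix a level $i$, and call its $n/\tau_i$ jobs of rank $1$ \emph{urgent}. The speed $s$ of gate $i$ satisfies $\E\int s^\alpha\le R$. For a fixed set $U$ of times with $|U|\ge1/(2d^2)$, H\"older's inequality and $(2d^2)^{1/\alpha}\le4$ give
\[
\E\int_Us\le|U|\,(2d^2R)^{1/\alpha}\le|U|\,d/8.
\]
The blocks numbered $0$ have total length $1/(d+1)$. The jobs released before such a block ends do not depend on the ranks in its period. So, in expectation, at most a $1/d$ fraction of the gate's work in that block goes to the period's urgent batch. The slots owned by urgent batches immediately follow these blocks, and they have total length $1/(d(d+1))$. Altogether, the expected gate work that urgent jobs receive by the ends of their slots is at most $1/(4(d+1))$. Their total gate work is $1/(d+1)$. Thus, in expectation, at most a quarter of them have passed the gate by then.

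Next consider the urgent jobs that are unfinished at the end of the enclosing slot of level $i-1$. One eighth of all urgent jobs arrive in the last $N/8$ periods of such a slot. Any other unfinished one has flow time at least $N\tau_i/8$, so the expected number of these is at most $8Rn/(N\tau_i)\le n/(8\tau_i)$.

Call an urgent job \emph{late} if it makes all its tours after its own slot but within the enclosing slot of level $i-1$. We have shown that the expected number of late jobs of level $i$ is at least $n/(2\tau_i)$.

\emph{Late jobs collide.} Let $Z_t$ be the set of cube servers $x$ with $x_Q=0$ for every batch $Q$ whose slot contains $t$. Then $|Z_t|\ge2^{-h}n$, and $Z_t$ is constant on each slot of level $h$. Let $\bar s(t)$ be the average speed of the servers in $Z_t$.

While a late job of a batch $Q$ of level $i$ makes its tours, $t$ lies in the slots of all the ancestors of $Q$, but not in the slot of $Q$. So $S_Q$ contains exactly half of $Z_t$. There are only $K/2$ slots of level $h$, so at least $K/2$ of the job's tours lie within a single such slot. Each of these tours contributes $\delta_i/(2nK)$ to $\int_0^1\bar s$. Summing over the late jobs of all levels,
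\[
\E\int_0^1\bar s\ge\sum_{i=1}^h\frac n{2\tau_i}\cdot\frac{\delta_i}{4n}=\frac h{8d(d+1)}\ge\frac d{16}\,.
\]
By Jensen's inequality, the expected energy is at least $2^{-h}n(d/16)^\alpha\ge Rn$, a contradiction.
\end{proof}

\section{Stochastic Network Speed Scaling}

\subsection{Model}

We use the model of~\cite{Kha26}, with general works. There are finitely many flows. The jobs of flow $i$ arrive in an independent Poisson process of rate $\lambda_i$ and share a finite set $\cP_i$ of routes. Their profiles have a common distribution with finite means, and all profiles are independent of each other and of the arrivals. Let $u_{i,p,v}$ be the expected total work at $v$ of a job of flow $i$ on route $p$.

A \emph{routing} is a vector $x\ge0$ with $\sum_{p\in\cP_i}x_{i,p}=\lambda_i$ for all $i$. It puts the load $\rho_v(x)=\sum_{i,p}x_{i,p}u_{i,p,v}$ on server $v$. The network starts empty, $N_v(t)$ is the number of jobs at $v$, and the cost $J$ of a policy is the upper limit of the time average of the number of jobs plus the total power. As in~\cite{Kha26}, a policy is \emph{admissible} if, almost surely, the long-run rates $x_{i,p}$ at which it uses the routes exist, and
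\[
\liminf_{T\to\infty}\frac1T\int_0^Ts_v(t)\ind\{N_v(t)\ge1\}\,dt\ge\rho_v(x)\qquad\text{for every }v.
\]
Let $F(0)\defeq0$, and $F(\rho)\defeq\min_{0<b\le1}(b+\rho^\alpha b^{1-\alpha})$ for $\rho>0$. The minimum is attained at $b(\rho)\defeq\min\{1,(\alpha-1)^{1/\alpha}\rho\}$.

\begin{fact}[{\cite[Lemma 2 and Proposition 2]{Kha26}}]\label{fact:lb}
Every admissible policy has, almost surely, $J\ge\LB\defeq\min_x\sum_vF(\rho_v(x))$, where the minimum is over the routings.
\end{fact}

The proof in~\cite{Kha26} does not use the distribution of the works. If a server is nonempty for a fraction $b$ of $[0,T]$ and does work $\rho T$, Jensen's inequality shows that its average cost is at least $b+\rho^\alpha b^{1-\alpha}\ge F(\rho)$. Since $F$ is continuous and nondecreasing, one can let $T\to\infty$ and sum over the servers.

\subsection{The Algorithm}

We first choose the distribution that each queue should have, and then derive the speeds from it. For a distribution $\pi$ with full support on $\{0,1,2,\ldots\}$, let
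\[
A(\pi)\defeq\sum_{n\ge1}n\,\pi(n),\qquad B(\pi)\defeq\sum_{n\ge1}\frac{\pi(n-1)^\alpha}{\pi(n)^{\alpha-1}}\,.
\]
For $0<b\le1$, let $\pi^{(b)}$ be the distribution of $K$, where $N\sim\pi$ and, given $N$, $K$ is binomial with parameters $N$ and $b$.

\begin{algorithm}[h]
\caption{Processor sharing with queue-dependent speeds, with parameter $\pi$.}\label{alg:poisson}
\begin{algorithmic}[1]
\State As in~\cite{Kha26}, take a routing $x^*$ attaining $\LB$, and independently send each job of flow $i$ along $p$ with probability $x^*_{i,p}/\lambda_i$.
\State For each server with $\rho_v\defeq\rho_v(x^*)>0$, let $\pi_v\defeq\pi^{(b(\rho_v))}$. The other servers stay idle.
\State With $n\ge1$ jobs present, run $v$ at speed $\rho_v\pi_v(n-1)/\pi_v(n)$, shared equally among them. An empty server has speed $0$.
\end{algorithmic}
\end{algorithm}

The next lemma is a form of the classical insensitivity of processor sharing~\cite{Kel79,BP02,Zac07}. We include a proof that covers arbitrary dependence among the works of a job. Idle servers are omitted.

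\begin{lemma}\label{lem:insens}
Algorithm~\ref{alg:poisson} is admissible, and its cost is $\sum_v\big(A(\pi_v)+\rho_v^\alpha B(\pi_v)\big)$ almost surely.
\end{lemma}
\begin{proof}
The \emph{type} $\omega$ of a job consists of its chosen route and its works on that route; let $|\omega|$ be its total work. Types arrive as a Poisson process with intensity $\nu(d\omega)\,dt$, for a measure $\nu$ of mass $\lambda=\sum_i\lambda_i$. Give each job a position $u\in\R$. Before arrival, $-u$ is the time until arrival. Inside the network, $u$ is the work received. After departure, $u-|\omega|$ is the time since departure. For a finite configuration $\xi$ of jobs, with $n_v$ of them at server $v$, put
\[
\Psi(\xi)\defeq\prod_vn_v!\,\pi_v(n_v)\,\rho_v^{-n_v}.
\]
Every job $j$, inside or outside the network, moves with velocity $\Psi(\xi\setminus j)/\Psi(\xi)$.

Let $\mu$ be the measure $\sum_n\frac1{n!}\Psi\prod_{j\le n}\nu(d\omega_j)\,du_j$ on the configurations inside the network. The pairs $(\omega,u)$ located at $v$ have total mass $\rho_v$. Hence $\mu$ is a probability measure, under which the $n_v$ are independent with distributions $\pi_v$. We show that $\mu$ is stationary.

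Fix $n$ jobs and their types. The velocity field on $\R^n$ has positive coordinates and is constant on each cell of a finite rectangular grid. The product of $\Psi$ and the $j$-th velocity does not depend on $u_j$. So the flux of $\Psi\,du$ is the same on both sides of every wall between cells, and the motion preserves $\Psi\,du$; the trajectories that meet two walls at once form a null set. In time $t$, the motion maps
\[
\{u:-t<u_j<|\omega_j|\ \forall j\}\qquad\text{bijectively onto}\qquad\{u:0<u_j<|\omega_j|+t\ \forall j\}.
\]
Integrate over the types with weight $e^{-\lambda t}/n!$, and sum over $n$. On the left, we obtain a state with law $\mu$ together with independent Poisson arrivals during $(0,t)$. On the right, we obtain a state with law $\mu$ together with an independent Poisson collection of departed jobs. This proves stationarity.

The empty state has positive $\mu$-measure, and it is reached from every state with positive probability, by a long enough gap in the arrivals. Hence the stationary process is ergodic, and the ergodic theorem also holds conditionally on an empty start. The time average of any nonnegative function of $N_v$ therefore converges to its mean under $\pi_v$. For the number of jobs, the power, and the speed, these means are $A(\pi_v)$, $\rho_v^\alpha B(\pi_v)$, and $\rho_v$. The last of these, with the law of large numbers for the routes, gives admissibility.
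\end{proof}

\begin{lemma}\label{lem:thin}
We have $A(\pi^{(b)})=bA(\pi)$ and $B(\pi^{(b)})\le b^{1-\alpha}B(\pi)$.
\end{lemma}
\begin{proof}
The first claim is $\E K=b\,\E N$. For the second, let $r(n)=\pi(n-1)/\pi(n)$ and $r(0)=0$, so that $B(\pi)=\E\,r(N)^\alpha$. Define $r_b$ from $\pi^{(b)}$ in the same way, and read $K/N$ as $0$ if $N=0$. For $k\ge1$,
\[
\E\Big[r(N)\frac KN\ind\{K=k\}\Big]=\sum_{n\ge k}\pi(n-1)\binom{n-1}{k-1}b^k(1-b)^{n-k}=b\,\pi^{(b)}(k-1).
\]
Thus $b\,r_b(K)=\E[r(N)K/N\mid K]$. By Jensen's inequality and $K/N\le1$,
\[
b^\alpha B(\pi^{(b)})\le\E\big[r(N)^\alpha(K/N)^\alpha\big]\le\E\big[r(N)^\alpha K/N\big]=bB(\pi).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:poisson}
The cost of Algorithm~\ref{alg:poisson} is almost surely at most $\max\{A(\pi),B(\pi)\}\cdot\LB$. Hence it is $\max\{A(\pi),B(\pi)\}$-competitive against every admissible policy.
\end{theorem}
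\begin{proof}
By Lemmas~\ref{lem:insens} and~\ref{lem:thin}, with $b=b(\rho_v)$, the cost at $v$ is at most
\[
bA(\pi)+\rho_v^\alpha b^{1-\alpha}B(\pi)\le\max\{A(\pi),B(\pi)\}\,F(\rho_v).
\]
Sum over $v$ and apply Fact~\ref{fact:lb}.
\end{proof}

It remains to choose $\pi$. The guarantee of~\cite{Kha26} is $\kappa(\alpha)=\sup_{\rho>0}G(\rho)/F(\rho)$, where
\[
G(\rho)=\min_{0<\theta<1}\Big(\frac\theta{1-\theta}+\rho^\alpha\theta^{1-\alpha}\Big)
\]
is the cost of the best fixed speed $\rho/\theta$ at a server with load $\rho$.

\begin{lemma}\label{lem:better}
For every $\alpha>1$, some $\pi$ with a geometric tail has $\max\{A(\pi),B(\pi)\}<\kappa(\alpha)$. For $\alpha=2$, some such $\pi$ has $\max\{A(\pi),B(\pi)\}<1.53$.
\end{lemma}
\begin{proof}
Let $\theta\in(0,1)$ solve $\theta/(1-\theta)=\theta^{1-\alpha}$, and call the common value $k$. Choose $\rho$ with $(1-\theta)^{-2}=(\alpha-1)\rho^\alpha\theta^{-\alpha}$. Then $\theta$ minimizes the convex function defining $G(\rho)$, so $G(\rho)=k(1+\rho^\alpha)\ge kF(\rho)$. Hence $\kappa(\alpha)\ge k$.

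The geometric distribution $\pi(n)=(1-\theta)\theta^n$ has $A(\pi)=B(\pi)=k$, and at this distribution,
\[
\frac{\partial B}{\partial\pi(n)}=\alpha\theta^{1-\alpha}-(\alpha-1)\theta^{-\alpha}\,\ind\{n\ge1\}.
\]
Add $\varepsilon(-1,2,-1)$ to $(\pi(0),\pi(1),\pi(2))$. This preserves the total mass and $A$, and changes $B$ by $-\varepsilon(\alpha-1)\theta^{-\alpha}+O(\varepsilon^2)$. So $B<k$ for small $\varepsilon>0$. Moving a sufficiently small mass from $1$ to $0$ then makes $A<k$ as well.

For $\alpha=2$, let $422\,\pi(n)$ be $128$, $119$, $82$, $48$ for $n=0,1,2,3$, and $25(4/9)^{n-4}$ for $n\ge4$. The tail has total weight $45$ and mean $24/5$, so $\pi$ is a distribution, and
\begin{align*}
422\,A(\pi)&=119+164+144+216=643,\\
422\,B(\pi)&=\frac{128^2}{119}+\frac{119^2}{82}+\frac{82^2}{48}+\frac{48^2}{25}+\frac94\cdot45<644.
\end{align*}
Both $A(\pi)$ and $B(\pi)$ are less than $644/422<1.53$.
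\end{proof}

The only optimization in Algorithm~\ref{alg:poisson} is the convex program for $\LB$, which can be solved to within a factor $1+\varepsilon$ in polynomial time as in~\cite{Kha26}. This multiplies the ratio by $1+\varepsilon$, so for each fixed $\alpha$ the strict improvement is preserved.

\section{Conclusion and Open Problems}

A competitive ratio independent of the network does not require Poisson arrivals or a product form. With prescribed routes, one random multiplier per job suffices, whatever the arrival times and the works. When the arrivals are Poisson, queue-dependent speeds improve on the guarantee $\kappa(\alpha)$, for general work distributions. Three questions remain.
\begin{enumerate}
\item \emph{The exact ratios.} For arbitrary arrivals, the optimal ratio lies between $\alpha^{(1/3-o(1))\alpha}$ and $\alpha^{(2+o(1))\alpha}$. What is the correct exponent, and how far can $38$ be lowered?
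\item \emph{Dynamic routing.} Under Poisson arrivals, can an efficient policy that reacts to the queue lengths have a ratio independent of $\alpha$ as well as of the network?
\item \emph{Routing with less information.} What ratio is possible if a route must be chosen for a packet whose size is the same at every server, but is adversarial and unknown?
\end{enumerate}

\end{document}
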